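# Optimal Perturbation Bounds for Left-Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Left-stochastic decomposition (LSD) clusters $n$ samples by writing a similarity matrix as $K=P^TP$, where the columns of $P$ are probability vectors on $k$ clusters. We sharpen the LSD perturbation theorem of Arora, Gupta, Kapila and Fazel. The perturbation is an arbitrary symmetric matrix of Frobenius norm at most $\epsilon$, plus independent $\sigma$-sub-Gaussian noise. We bound the error of recovering $P$ up to rotation in terms of $n,k,\epsilon,\sigma$ and a lower bound $\lambda\ge0$ on the $k$th eigenvalue of $K$. For Gaussian noise, $n\ge2k$ and $\lambda\le n/(4k)$, the bound is minimax optimal up to a universal constant.

With unit Gaussian noise alone, our error per sample vanishes for $k=o(n/\log n)$, whereas known low-rank bounds need $k=o(\sqrt n)$. In that setting the original LSD objective is consistent for $k=o(n^{2/3})$ and can fail for $n^{2/3}\le k\le n/2$. The optimal estimator therefore uses a new objective. It needs to know $\sigma$, and we give no polynomial-time algorithm for it.

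## 1. Introduction

We determine how accurately cluster probabilities can be recovered from perturbed similarities in the LSD model. The model is due to Arora et al. (2011; see also 2013), and we refer to their 2011 paper as AGKF. They showed that the left-stochastic factors of a matrix differ by rotations about the normal to the simplex. Their Theorem 3 is the quantitative form of this fact. If $K=P^TP$ is perturbed by $W$ with $\|W\|_F\le\epsilon$, then the fitted factor $\hat P$ satisfies $\|K-\hat P^T\hat P\|_F\le2\epsilon$. If also $\|W\|_F=o(\tilde\lambda_k)$, where $\tilde\lambda_k$ is the $k$th eigenvalue of $K+W$, then for some orthogonal $R$,

$$\|P-R\hat P\|_F\le\epsilon\Big(1+C_1\frac{\sqrt k}{|\tilde\lambda_k|}\big(\|K^{1/2}\|_F+\epsilon\big)\Big).\tag{1}$$

We replace both inequalities by bounds that need no eigenvalue assumption. For Gaussian noise, $n\ge2k$ and eigenvalue bounds up to $n/(4k)$, we prove matching lower bounds.

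Section 1.1 reviews earlier bounds, Section 1.2 sets up the model, and Section 1.3 credits the ideas we borrow. Section 2 states the results. Section 3 constructs the estimator, and Section 4 compares the rates.

### 1.1. Related Work in Matrix Factorization

Inequality (1) can already be improved with general results on Gram matrices. For $k\times n$ matrices let $d(X,Y)=\min_R\|X-RY\|_F$ over orthogonal $R$, and put $\Delta=X^TX-Y^TY$. Then

$$d(X,Y)^2\le\min\Big\{\frac{\|\Delta\|_F^2}{2(\sqrt2-1)\lambda_k(X^TX)},\ \sqrt{2k}\,\|\Delta\|_F\Big\}.\tag{2}$$

The first bound is from Tu et al. (2016), and the second follows from Powers & Størmer (1970). Arias-Castro et al. (2020) give versions for all Schatten norms. In the model below, a positive semidefinite rank-$k$ least-squares fit has $\|\Delta\|_F\le C(\epsilon+\sigma\sqrt{nk})$. Together with (2), this is the best earlier bound we know for our problem. It makes no use of the simplex constraint.

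For mixed membership networks, Mao et al. (2017; 2021) and Ke & Wang (2022) analyze spectral estimators that use pure samples. The rates of Ke & Wang are optimal up to logarithms, under a signal condition that is cubic in $k$. Yan & Levin (2023) prove row-wise lower bounds for latent positions. These papers treat Bernoulli data and are not subsumed by our results. Klopp et al. (2017) estimate products $P^TBP$ with unknown $B$ and sparse factors, but do not estimate the factor.

Uniqueness of exact symmetric factorizations is studied by Huang et al. (2014) and Krone & Kubjas (2021). Barbarino et al. (2025) prove robustness of minimum-volume factorization under a scattering condition.

### 1.2. LSD Clustering under Perturbation

Let $n\ge k\ge2$, let $\mathcal S$ be the set of left-stochastic $k\times n$ matrices, and let $u=1_k/k$. We take the scale of the similarities as known and observe

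$$\tilde K=K+E+Z,\qquad K=P^TP,\quad P\in\mathcal S.\tag{3}$$

Here $E$ and $Z$ are symmetric. The matrix $E$ satisfies $\|E\|_F\le\epsilon$ and may depend on $Z$. The entries $Z_{ij}$, $i\le j$, are independent, with $\mathbb Ee^{xZ_{ij}}\le e^{\sigma^2x^2/2}$ for all real $x$. *Gaussian noise* means $Z_{ij}\sim N(0,\sigma^2)$. The case $\sigma=0$ is the setting of (1).

**LSD minimizer:** any $\hat P$ that minimizes $\|\tilde K-Q^TQ\|_F$ over $Q\in\mathcal S$.

**Errors:** $d_u$ is defined like $d$ with the constraint $Ru=u$, and $d_\pi$ with $R$ a permutation matrix. Thus $d\le d_u\le d_\pi$.

**Pure sample:** a column of $P$ that is a standard basis vector.

Throughout, $c$ and $C$ are positive universal constants, $\asymp$ hides such constants, and $\|\cdot\|$ is the operator or Euclidean norm. We write $\nu_i(X)$ for the $i$th largest singular value. A bound with $\lambda=0$ in a denominator is read as $+\infty$.

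### 1.3. Related Ideas in Estimation

The distance $d$ is the Bures–Wasserstein distance between Gram matrices (Bhatia et al., 2019), a matrix form of the Hellinger distance. Our estimator follows the robust testing approach of Le Cam (1973) and Birgé (1983), in the minimum-distance form of Yatracos (1985). Its test matrices are analogues of the function $(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$ used in $\rho$-estimation (Baraud & Birgé, 2018). We build them with Krein's norm-preserving extension (see Davis et al., 1982).

Our coverings use Maurey's sampling argument (Pisier, 1981). One of them exploits decaying weights, in the spirit of Ball & Pajor (1990). The change of regime in our rate parallels estimation over $\ell_1$ balls (Donoho & Johnstone, 1994).

## 2. Theoretical Results

Proofs are collected in the supplemental material below. The main tool is a linear statistic of the Gram matrix that separates all factors near $A$ from all factors near $B$.

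**Proposition 1 (Separating Two Factors).** *Let $A,B\in\mathbb R^{p\times n}$ with $p\le n$, and let $\delta=d(A,B)$. There is a symmetric matrix $T=T(A,B)$ of rank at most $2p$ such that, for all $X,Y\in\mathbb R^{p\times n}$,*

*(a)* $\langle T,Y^TY-X^TX\rangle\ge\delta^2/2-d(X,A)^2-d(Y,B)^2$;

*(b)* $\|T\|_F\le\sqrt{2p}$ *and* $\nu_p(X)\|T\|_F\le\sqrt2\,(\delta+d(X,A))$.

The approximation errors in (a) enter only through their squares. This lets us work with very coarse nets of $\mathcal S$.

To state the rate, put $h(s)=s\log(ek/s)$ and $H(t)=h(\min\{k,1/t\})$, with $H(0)=k$. Define

$$\rho=\max\big\{t\in[0,1]:\ nt\max\{\lambda,nt/k\}\le\epsilon^2+\sigma^2nH(t)\big\}.\tag{4}$$

Explicitly, $\rho\asymp\min\{1,\rho_{\rm gap},\rho_{\rm free}\}$, where

$$\begin{aligned}\rho_{\rm gap}&=\frac{\epsilon^2}{n\lambda}+\min\Big\{\frac{\sigma^2k}{\lambda},\Big(\frac{\sigma^2}{\lambda}\log\big(e+\tfrac{\sigma^2k^2}{\lambda}\big)\Big)^{1/2}\Big\},\\ \rho_{\rm free}&=\frac{\epsilon\sqrt k}{n}+\min\Big\{\frac{\sigma k}{\sqrt n},\Big(\frac{\sigma^2k}{n}\log\big(e+\tfrac{\sigma^2k^4}{n}\big)\Big)^{1/3}\Big\}.\end{aligned}\tag{5}$$

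**Theorem 1 (Optimal Perturbation Error Bound).**

*(a) Suppose $\lambda_k(K)\ge\lambda\ge0$. The estimator $\check P\in\mathcal S$ of Section 3, which uses only $\tilde K$, $k$ and $\sigma$, satisfies*

$$d_u(P,\check P)^2\le Cn\rho$$

*with probability at least $1-e^{-n}$.*

*(b) Suppose the noise is Gaussian, $n\ge2k$ and $0\le\lambda\le n/(4k)$. For every estimator $P'$ there are $P\in\mathcal S$ with $\lambda_k(K)\ge\lambda$ and a deterministic $E$ with $\|E\|_F\le\epsilon$ such that $d(P,P')^2\ge cn\rho$ with probability at least $1/4$.*

The bound from Section 1.1 keeps only the first entry of each minimum in (5). It is therefore of the right order when $\sigma=0$. When the random noise dominates and $k$ is large, the second entries are smaller by polynomial factors.

The next result describes the original objective. It estimates $K$ optimally, with an error that eventually stops growing with $k$. It can nevertheless lose the factor.

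**Theorem 2 (Reach of the LSD Objective).** *Let*

$$\kappa=\min\big\{n,\ \epsilon+\min\{\sigma\sqrt{nk},(\sigma n)^{2/3}\}\big\}.$$

*(a) Suppose $\lambda_k(K)\ge\lambda\ge0$. With probability at least $1-2e^{-n}$, every LSD minimizer satisfies*

$$\|K-\hat P^T\hat P\|_F\le C\kappa,\qquad d_u(P,\hat P)^2\le C\min\{\sqrt k\,\kappa,\kappa^2/\lambda\}.$$

*(b) For Gaussian noise and $n\ge2k$, every estimator of $K$ has Frobenius error at least $c\kappa$ with probability at least $1/4$, for some $P\in\mathcal S$ and some $E$ with $\|E\|_F\le\epsilon$.*

*(c) Let the noise be Gaussian, $\sigma=1$, $\epsilon=0$ and $n^{2/3}\le k\le n/2$. There is a $P$ of rank $k$, with all samples pure, for which every LSD minimizer has $d(P,\hat P)^2\ge cn$ with probability tending to one as $n\to\infty$.*

Pure samples remove the rotation. Call $P$ *balanced* if every cluster has at least $n/(4k)$ pure samples and $\|K\|\le9n/k$.

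**Theorem 3 (Recovery up to Relabeling).** *Let $P,Q\in\mathcal S$, and let $\alpha\ge1$ be an integer.*

*(a) If $P$ has $\alpha$ pure samples in every cluster, then $d_\pi(P,Q)^2\le C(\|K\|/\alpha)\,d(P,Q)^2$.*

*(b) Let $k\ge3$. If $P$ has $\alpha$ pure samples in each of $k-2$ clusters, then $d_\pi(P,Q)^2\le Ck(\|K\|/\alpha)\,d_u(P,Q)^2$. In particular, the left-stochastic factor of $K$ is unique up to relabeling. Pure samples in $k-3$ clusters do not imply uniqueness.*

*(c) Take $\lambda=n/(4k)$ in (4). For balanced $P$, we have $d_\pi(P,\check P)^2\le Cn\rho$ with probability at least $1-e^{-n}$. For Gaussian noise and $n\ge\max\{2k,k\log k\}$, the lower bound of Theorem 1(b) holds with a balanced $P$.*

Part (b) corrects AGKF's Theorem 1(c), which asserts uniqueness from pure samples in $\lfloor k/2\rfloor+1$ clusters. That assertion fails for $k\ge7$.

Part (c) also controls the clustering. Suppose a sample's largest probability exceeds all its others by $\gamma$. Misassigning it costs at least $\gamma^2/2$ in squared error, so at most $Cn\rho/\gamma^2$ such samples are misassigned.

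## 3. Constructing the Estimator

The estimator fits $\tilde K$ only in directions that distinguish candidate factors. In each direction it ignores discrepancies that the noise could explain.

**Step 1:** Let the columns of $U\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $u^\perp$, and write $\bar Q=U^TQ$. For $Q,Q'\in\mathcal S$,

$$Q^TQ=\tfrac1k1_n1_n^T+\bar Q^T\bar Q,\qquad d_u(Q,Q')=d(\bar Q,\bar Q'),\qquad \nu_{k-1}(\bar Q)^2\ge\lambda_k(Q^TQ).\tag{6}$$

**Step 2:** For each integer $1\le s<k$, let $\mathcal N_s$ consist of the matrices in $\mathcal S$ whose entries are multiples of $1/s$.

**Step 3:** For $s<k$, let $\mathcal T_s=\{T(\bar A,\bar B):A,B\in\mathcal N_s\}$. Let $\mathcal T_k$ be the set of all symmetric matrices of rank at most $2k$.

**Step 4:** With $C_0$ a sufficiently large universal constant, define

$$L(F)=\max_{1\le s\le k}\ \sup_{0\ne T\in\mathcal T_s}\Big(\frac{|\langle F,T\rangle|}{\|T\|_F}-C_0\sigma\sqrt{nh(s)}\Big)_+.$$

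Output any $\check P$ that minimizes $L(\tilde K-Q^TQ)$ over $Q\in\mathcal S$. A minimizer exists because $L$ is 1-Lipschitz and $\mathcal S$ is compact.

## 4. Comparison of Rates

Table 1 specializes the bounds to unit Gaussian noise, $\epsilon=0$ and $n\ge2k$. Inequality (1) gives no information here, since the perturbation has Frobenius norm of order $n$.

*Table 1. Bounds on $d^2/n$, up to constants and truncation at 1.*

| Method | $\lambda=0$ | $\lambda=n/(4k)$ | Tends to zero when |
|---|---|---|---|
| Rank-$k$ fit and (2) | $k/\sqrt n$ | $k^2/n$ | $k=o(\sqrt n)$ |
| LSD minimizer (Theorem 2) | $\min\{k/\sqrt n,\ \sqrt k/n^{1/3}\}$ | $\min\{k^2/n,\ k/n^{2/3}\}$ | $k=o(n^{2/3})$ |
| Minimax rate (Theorem 1) | $\min\{\frac k{\sqrt n},(\frac kn\log(e+\frac{k^4}n))^{1/3}\}$ | $\min\{\frac{k^2}n,(\frac kn\log(e+\frac{k^3}n))^{1/2}\}$ | $k=o(n/\log n)$ |

For example, at $k=\sqrt n$ the first row is of constant order. The minimax rates are $n^{-1/6}(\log n)^{1/3}$ and $n^{-1/4}(\log n)^{1/2}$.

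## 5. Discussion

In the parameter range of Theorem 1(b), the simplex constraint does not improve the worst-case rate against purely adversarial perturbations. Against unit Gaussian noise, it permits consistent recovery with nearly linearly many clusters. The least-squares objective captures only part of this gain. In the example behind Theorem 2(c), it pays to take probability mass away from small clusters and spend it on fitting noise.

Our upper bounds concern global minimizers, as does AGKF's theorem. Whether a polynomial-time method attains (5) remains open. We also leave open the optimal rate when the noise variance shrinks with $K_{ij}$, as it does in sparse graphs.

## Supplemental Material

Let $\mathsf N(\mathcal D,\tau)$ be the covering number of $\mathcal D$ at Frobenius radius $\tau$. We use three standard facts.

**(F1)** For fixed symmetric $T$, the variable $\langle Z,T\rangle$ is sub-Gaussian with variance proxy $2\sigma^2\|T\|_F^2$. Also $\|Z\|\le C\sigma\sqrt n$ with probability at least $1-e^{-n}/2$ (Vershynin, 2018, Corollary 4.4.8).

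**(F2)** Let $\mathcal D\ni0$ be a compact set of symmetric matrices of Frobenius norm at most $r$. With probability at least $1-2e^{-x^2}$,

$$\sup_{\Delta\in\mathcal D}\langle Z,\Delta\rangle\le C\sigma\Big(\int_0^r\sqrt{\log\mathsf N(\mathcal D,\tau)}\,d\tau+xr\Big).$$

This is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

**(F3)** If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $(\log N)/10$, then every test among them errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $N\ge3$ and Pinsker's inequality for $N=2$.

### A. Proof of Proposition 1

Rotate $B$ by the Procrustes solution, so that $\|A-B\|_F=\delta$ and $AB^T$ is symmetric positive semidefinite. Put $M=(A+B)/2$ and $F=(B-A)/2$. Then $FM^T=(BB^T-AA^T)/4$ is symmetric, and $MM^T-FF^T=AB^T\succeq0$.

*Construction.* We find a symmetric $T$ with $\|T\|\le1$ and $MT=F$. Let $\Pi=M^+M$ and $G=M^+F$, where $^+$ denotes the pseudoinverse. Since $FF^T\preceq MM^T$, we have $MG=F$ and $GG^T\preceq\Pi$.

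The matrix $S=G\Pi=M^+FM^T(M^+)^T$ is symmetric. With $N=G(I-\Pi)$, we get $S^2+NN^T\preceq\Pi$. Set $D=(\Pi-S^2)^{1/2}$ and $\Gamma=D^+N$. Then $D\Gamma=N$, $\|\Gamma\|\le1$ and $\Gamma=\Pi\Gamma(I-\Pi)$. Define

$$T=\begin{bmatrix}\Pi\\ \Gamma\end{bmatrix}^T\begin{bmatrix}S&D\\ D&-S\end{bmatrix}\begin{bmatrix}\Pi\\ \Gamma\end{bmatrix}=S+N+N^T-\Gamma^TS\Gamma.$$

The middle matrix squares to $\operatorname{diag}(\Pi,\Pi)$, because $S$ and $D$ commute. Also $\Pi+\Gamma^T\Gamma\preceq I$. Hence $\|T\|\le1$ and $\operatorname{rank}T\le2p$. Finally $\Pi T=G$, so $MT=F$.

*Part (a).* For every $X$,

$$\langle T,X^TX-M^TM\rangle=2\langle X-M,F\rangle+\langle(X-M)T,X-M\rangle.$$

The last term has absolute value at most $\|X-M\|_F^2$. Completing the square in each direction gives

$$\delta^2/4-\|X-B\|_F^2\le\langle T,X^TX-M^TM\rangle\le\|X-A\|_F^2-\delta^2/4.$$

The middle term is unchanged when $X$ is replaced by $RX$ with $R$ orthogonal. So both norms may be replaced by $d$. Subtracting the upper bound for $X$ from the lower bound for $Y$ proves (a).

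*Part (b).* The four summands of $T$ are orthogonal in the Frobenius inner product. Thus

$$\|T\|_F^2\le2\|S\|_F^2+2\|N\|_F^2=2\|G\|_F^2\le2p.$$

Let $v_i$ be the right singular vectors of $M$ with nonzero singular values, and put $g_i=\|G^Tv_i\|\le1$. Then $\|G\|_F^2=\sum g_i^2$ and $\|F\|_F^2=\sum\nu_i(M)^2g_i^2$. Moreover,

$$\nu_p(X)g_i\le\nu_i(M)g_i+|\nu_i(X)-\nu_i(M)|.$$

Mirsky's inequality gives $\sum_i(\nu_i(X)-\nu_i(M))^2\le d(X,M)^2$. Therefore

$$\nu_p(X)\|G\|_F\le\delta/2+d(X,M)\le\delta+d(X,A).\qquad\square$$

### B. Proof of Theorem 1(a) and Formula (5)

*The noise event.* For $s<k$,

$$|\mathcal N_s|=\binom{k+s-1}{s}^n\le(2ek/s)^{sn}\le e^{2nh(s)}.$$

So $|\mathcal T_s|\le e^{4nh(s)}$, and $h(s)\ge s$. For $T\in\mathcal T_k$ we have $|\langle Z,T\rangle|\le\sqrt{2k}\,\|Z\|\,\|T\|_F$. By (F1) and a union bound, for large $C_0$ we have $L(Z)=0$ with probability at least $1-e^{-n}$.

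On this event $L(\tilde K-K)\le\epsilon$, and hence $L(\tilde K-\check P^T\check P)\le\epsilon$. With $\Delta=\check P^T\check P-K$, it follows that

$$|\langle\Delta,T\rangle|\le2\eta_s\|T\|_F\quad(T\in\mathcal T_s),\qquad\eta_s=\epsilon+C_0\sigma\sqrt{nh(s)}.\tag{7}$$

*Choice of net.* If $\rho=1$, the trivial bound $d_u^2\le2n$ suffices. Otherwise, by continuity, equality holds in (4) at $t=\rho$. Take $s=\min\{k,\lceil1/\rho\rceil\}$, with $s=k$ if $\rho=0$. Then $h(s)\le2H(\rho)$, so

$$\eta_s^2\le Cn\rho\max\{\lambda,n\rho/k\}.\tag{8}$$

Put $r=\sqrt{n\rho}$. The empirical distribution of $s$ draws from a probability vector has expected squared error at most $1/s$. So if $s<k$, there are $A,B\in\mathcal N_s$ with $\|P-A\|_F\le r$ and $\|\check P-B\|_F\le r$. If $s=k$, take $A=P$ and $B=\check P$. In both cases $T=T(\bar A,\bar B)$ lies in $\mathcal T_s$.

*The error.* Let $\delta=d(\bar A,\bar B)$, so that $d_u(P,\check P)\le\delta+2r$. We are done if $\delta\le4r$. Otherwise Proposition 1, (6) and (7) give

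$$\tfrac38\delta^2\le\langle T,\Delta\rangle\le2\sqrt2\,\eta_s\min\Big\{\sqrt k,\frac{5\delta}{4\sqrt\lambda}\Big\}.$$

Hence $\delta^2\le C\min\{\sqrt k\,\eta_s,\eta_s^2/\lambda\}$. By (8), the first entry is at most $Cn\rho$ when $\lambda\le n\rho/k$, and the second is at most $Cn\rho$ otherwise. $\square$

*Formula (5).* Extend $H$ to $t>1$ by the same formula; it is nonincreasing. The condition in (4) is the conjunction of two inequalities, with left sides $nt\lambda$ and $n^2t^2/k$. By monotonicity, the largest solution of each is within a factor two of the larger of its solutions for $\sigma=0$ and for $\epsilon=0$.

The solutions for $\sigma=0$ are the first summands in (5). For $\epsilon=0$, put $x=kt$. The two inequalities become $x^j\le yH(x/k)/k$, with $(j,y)=(1,\sigma^2k^2/\lambda)$ and $(2,\sigma^2k^4/n)$. The largest solution is $y^{1/j}$ for $y\le1$, and has order $(y\log(ey))^{1/(j+1)}$ for $y>1$. This gives (5). $\square$

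### C. Proofs of the Lower Bounds

**Lemma 1.** *Let the noise be Gaussian and $n\ge2k$. Suppose $0<t\le1$, $nt/k\le\Lambda\le n/k$, and*

$$nt\Lambda\le\epsilon^2+\sigma^2nH(t).$$

*There is a finite family $\mathcal F\subset\mathcal S$ with the following properties.*

*(i) Every member has $\lambda_k(K)\ge\min\{\Lambda,n/(4k)\}$. If $\Lambda=n/k$ and $n\ge k\log k$, every member is balanced.*

*(ii) Every estimator of $P$ has $d^2\ge cnt$ with probability at least $1/4$, for some $P\in\mathcal F$ and some deterministic $E$ with $\|E\|_F\le\epsilon$. In the same sense, every estimator of $K$ has squared Frobenius error at least $cnt\Lambda$.*

**Proof.** Let $\gamma\in(0,1]$ be a small universal constant, chosen at the end. Set

$$m=\lfloor n/(2k)\rfloor,\qquad n_2=n-km,\qquad s=\min\{\lfloor k/2\rfloor,\lfloor1/t\rfloor\}.$$

Define $a,b\in(0,1]$ by $a^2=\min\{1,\Lambda/m\}$ and $b^2=\gamma ts$. Then $m\ge n/(4k)$, $n/2\le n_2\le3km$, $\Lambda/4\le ma^2\le\Lambda$, and $h(s)\ge H(t)/3$.

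Let $P_1$ consist of $m$ copies of each column $u+a(e_j-u)$, $1\le j\le k$. For a list $Y=(S_1,\dots,S_{n_2})$ of $s$-subsets of the labels, let $X_Y$ have columns $x_i=b(1_{S_i}/s-u)$. Put

$$P_Y=[\,P_1,\ u1^T+X_Y\,]\in\mathcal S.$$

We have $P_1P_1^T\succeq ma^2I$, which gives the eigenvalue claim.

*Good lists.* Draw the $S_i$ independently and uniformly. Then $\|x_i\|^2\le\gamma t$, and $x_i$ is centered with covariance a multiple of the projection onto $u^\perp$. Hence

$$\mathbb E\|X_Y^TX_Y\|_F^2\le\gamma^2t^2\Big(n+\frac{n^2}{k-1}\Big)\le\frac{3\gamma^2n^2t^2}k.$$

Call $Y$ *good* if $\|X_Y^TX_Y\|_F\le4\gamma nt/\sqrt k$. When $n\ge k\log k$, require also that each label lies in at most $8ns/k$ of the sets. By the Markov and Chernoff inequalities, these conditions fail with probabilities at most $3/16$ and $k2^{-8ns/k}\le1/16$. Goodness does not depend on $\gamma$ and is preserved by relabeling.

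The second condition bounds every row sum of $P_Y$, and hence $\|P_Y^TP_Y\|$, by $9n/k$. If $\Lambda=n/k$, then $a=1$ and $P_1$ consists of pure samples. So (i) holds for all good lists.

*Packing.* Call $Y,Y'$ *far* if $\sum_i|S_i\cap S_i'|\le3n_2s/4$. Fix $Y'$. The moment generating function of $|S_i\cap S_i'|$ is at most that of $\mathrm{Bin}(s,s/k)$ (Hoeffding, 1963, Theorem 4). Since $s/k\le1/2$, a random $Y$ fails to be far from $Y'$ with probability at most

$$\exp\big(-n_2s\,\mathrm{KL}(3/4\,\|\,s/k)\big)\le e^{-cnH(t)}.$$

A far pair of good lists exists, because a random relabeling of a good list has expected overlap $n_2s^2/k\le n_2s/2$ with it. Extend this pair to a maximal family of $N$ pairwise far good lists, and let $\mathcal F$ consist of their factors. Maximality gives $Ne^{-cnH(t)}\ge1/2$. As $N\ge2$, we obtain $\log N\ge cnH(t)/2$.

*Separation of the factors.* Take distinct members $Y,Y'$, and write $X=X_Y$, $X'=X_{Y'}$. Then

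$$\gamma nt/4\le\|X-X'\|_F^2\le2\gamma nt.\tag{9}$$

For orthogonal $R$, put $\delta=\|P_{Y'}-RP_Y\|_F$ and $F=I-R$. Then $\|FP_1\|_F\le\delta$, so

$$\|F\|_F\le2\delta/\sqrt\Lambda\le2\delta\sqrt{k/(nt)}.$$

The columns of $P_1$ average to $u$, so also $\sqrt{n_2}\,\|Fu\|\le\sqrt3\,\delta$. Since $F^TF=F+F^T$,

$$\|FX\|_F^2\le2\|F\|_F\|XX^T\|_F\le16\,\delta\sqrt{\gamma nt}.$$

The second block of $P_{Y'}-RP_Y$ is $X'-X+Fu1^T+FX$. By (9),

$$\tfrac12\sqrt{\gamma nt}\le3\delta+4\big(\delta\sqrt{\gamma nt}\big)^{1/2}.$$

Therefore $d(P_Y,P_{Y'})^2\ge c\gamma nt$.

*Distance between the Gram matrices.* Let $\Delta$ be the difference of the two Gram matrices. Its first diagonal block is zero. Each off-diagonal block has squared norm $ma^2\|X-X'\|_F^2$. The last block is $X^TX-X'^TX'$, with squared norm at most $64\gamma^2n^2t^2/k$. Thus

$$\gamma nt\Lambda/8\le\|\Delta\|_F^2\le68\gamma nt\Lambda.$$

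*Testing.* If $\epsilon^2\ge\sigma^2nH(t)$, then $\|\Delta\|_F\le\epsilon$ for $\gamma\le1/136$. Two members then produce the same law of $\tilde K$ under admissible choices of $E$.

Otherwise $\sigma>0$, and we take $E=0$. The pairwise divergences are at most $\|\Delta\|_F^2/(2\sigma^2)\le68\gamma nH(t)$. This is at most $(\log N)/10$ for small $\gamma$, so (F3) applies.

In both cases every test errs with probability at least $1/4$ under some member. An estimate within half the separation of the truth would identify that member, so (ii) follows. $\square$

**Proof of Theorem 1(b).** We may assume $\rho>0$. Apply Lemma 1 with $t=\rho$ and $\Lambda=\max\{\lambda,n\rho/k\}$. $\square$

**Proof of Theorem 2(b).** We apply Lemma 1 with $k'\le k$ clusters and $\Lambda=n/k'$, padding the factors with zero rows.

If $\epsilon>0$, take $k'=2$ and $t=\min\{1,2\epsilon^2/n^2\}$. This gives squared error at least $c\min\{n^2,\epsilon^2\}$.

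If $\sigma>0$, take

$$k'=\max\{2,\min\{k,\lfloor(n/\sigma^2)^{1/3}\rfloor\}\},\qquad t=\min\{\sigma^2k'^2/n,1/k'\}.$$

With $k'$ clusters, $H(t)=k'$. Also $nt\Lambda=\min\{\sigma^2nk',n^2/k'^2\}$, so the lemma applies. This quantity is at least $c\min\{n^2,\sigma^2nk,(\sigma n)^{4/3}\}$. The larger of the two lower bounds is at least $c\kappa^2$. $\square$

### D. Proof of Theorem 2(a) and (c)

For $0<\theta\le1$, let $\mathcal K_\theta=\{Q^TQ:Q\in\mathcal S,\ \|Q\|_F^2\ge(1-\theta)n\}$ and $\theta'=\theta\log(e/\theta)$. The set $\mathcal K_1$ contains all Gram matrices of the model and has diameter at most $n$.

**Lemma 2.** *For $0<\tau\le n$,*

$$\log\mathsf N(\mathcal K_1,\tau)\le\frac{Cn^2}\tau,\qquad\log\mathsf N(\mathcal K_\theta,\tau)\le\frac{C\theta'n^2}\tau+Cn\log\frac{2kn}\tau.$$

**Proof.** Let $m=\lceil10n/\tau\rceil$. Permuting rows does not change $Q^TQ$, so order the row means of $Q$ as $\mu_1\ge\mu_2\ge\cdots$. They sum to one, so $\mu_a\le1/a$.

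*Rounding.* Put $w_a=\max\{1,\sqrt{a/m}\}$. Round each $Q_{ai}$, independently and without bias, to an adjacent multiple of $w_a/m$. Write the result as $V_{ai}=w_aN_{ai}/m$, with $N_{ai}$ a nonnegative integer.

The average variance $v_a$ in row $a$ is at most $\min\{w_a^2/m^2,w_a\mu_a/m\}$. For $a\le m$ this gives $v_a\le m^{-2}$. For $a>m$ it gives $v_a^2\le\mu_a/m^3\le m^{-4}$. Hence $\max_av_a\le m^{-2}$ and $\sum_av_a^2\le2m^{-3}$. By independence and $Q_{ai}^2\le Q_{ai}$,

$$\mathbb E\sum_{i\ne j}(V^TV-Q^TQ)_{ij}^2\le n^2\sum_a(2\mu_av_a+v_a^2)\le4n^2/m^2.$$

So the off-diagonal Frobenius error is at most $4n/m$ with probability at least $3/4$. Round the diagonal of $Q^TQ$ separately to multiples of $1/m$, which allows $(m+1)^n$ choices. The total error is then at most $5n/m\le\tau/2$.

*Counting.* Let $\beta=\log(e/\theta)$. The number of nonnegative integer arrays with $\sum_{a,i}w_aN_{ai}\le4\theta mn$ is at most

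$$e^{4\beta\theta mn}\prod_a(1-e^{-\beta w_a})^{-n}\le e^{8\theta'mn}.\tag{10}$$

Here we used $e^{-\beta w_a}\le\theta e^{-w_a}$, the inequality $-\log(1-x)\le2x$ on $[0,1/e]$, and $\sum_ae^{-w_a}\le\int_0^\infty e^{-\sqrt{x/m}}dx=2m$.

The sum $\sum w_aN_{ai}$ has mean $mn$, so it is at most $4mn$ with probability at least $3/4$. Some rounding therefore satisfies this bound and the error bound together. Now (10) with $\theta=1$ proves the first claim.

For the second claim, set aside one largest entry in each column. Since $\max_aQ_{ai}\ge\sum_aQ_{ai}^2$, the remaining entries sum to at most $\theta n$. Their rounded integers satisfy the constraint in (10) with probability at least $3/4$. The positions and integers set aside allow at most $(k(m+1))^n$ choices. Multiplying the counts proves the claim. $\square$

**Lemma 3.** *Let $K\in\mathcal K_\theta$ and $r_0\ge\sigma\sqrt n>0$. Suppose that $\sigma\int_0^r\sqrt{\log\mathsf N(\mathcal K_\theta,\tau)}\,d\tau\le Cr_0r$ for all $r\ge r_0$. Then, with probability at least $1-e^{-n}$,*

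$$2\langle Z,\Delta\rangle\le\tfrac12\|\Delta\|_F^2+C'r_0^2\qquad\text{for all }\Delta\in\mathcal K_\theta-K,$$

*where $C'$ depends only on $C$.*

**Proof.** For each $j\ge0$, apply (F2) to the matrices $\Delta$ with $\|\Delta\|_F\le2^jr_0$, taking $x^2=(j+3)n$. The covering number of this subset at radius $\tau$ is at most $\mathsf N(\mathcal K_\theta,\tau/2)$. The failure probabilities sum to at most $e^{-n}$. Outside these failures, on the $j$th subset,

$$2\langle Z,\Delta\rangle\le C''2^j\sqrt{j+3}\,r_0^2\le\tfrac124^{j-1}r_0^2+C'r_0^2.$$

Given $\Delta$, use the smallest $j$ whose subset contains it, enlarging $C'$ to cover $j=0$. $\square$

**Proof of Theorem 2(a).** Put $\Delta=\hat P^T\hat P-K$. Comparing the objective at $\hat P$ and at $P$ gives

$$\|\Delta\|_F^2\le2\langle Z,\Delta\rangle+2\epsilon\|\Delta\|_F.$$

Since $\operatorname{rank}\Delta\le2k$, (F1) gives $\|\Delta\|_F\le C(\epsilon+\sigma\sqrt{nk})$. Also $\|\Delta\|_F\le n$ always. These bounds settle the cases $\sigma=0$ and $\sigma^2>n$.

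In the remaining case, the entropy integral of $\mathcal K_1$ is at most $Cn\sqrt r$ by Lemma 2. So Lemma 3 applies with $r_0=(\sigma n)^{2/3}\ge\sigma\sqrt n$, and $\|\Delta\|_F\le C(\epsilon+r_0)$.

Finally, apply Proposition 1 with $X=A=U^TP$ and $Y=B=U^T\hat P$. For $\delta=d_u(P,\hat P)$ it gives

$$\delta^2/2\le\sqrt2\,\|\Delta\|_F\min\{\sqrt k,\delta/\sqrt\lambda\},$$

which yields the factor bound. $\square$

**Proof of Theorem 2(c).** Let $g=2\lceil2n^{1/3}\rceil$ and $m=\lfloor n/(2g)\rfloor$. Place $m$ pure samples in each of the first $g$ clusters, and call these samples group I. Spread the other $n_2=n-gm\ge n/2$ samples, group II, as evenly as possible over the remaining $k-g$ clusters, again as pure samples. Every cluster is nonempty for large $n$. We have $n_2\sim n/2$ and $m\sim n^{2/3}/8$.

For $Q\in\mathcal S$, put $\Delta=Q^TQ-K$ and $\Phi(Q)=2\langle Z,\Delta\rangle-\|\Delta\|_F^2$. The LSD minimizers are exactly the maximizers of $\Phi$.

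*A factor that fits noise.* Pair up the first $g$ clusters. For $j$ in group II and $a\le g$, let $\zeta_{aj}$ be the sum of $Z_{ij}$ over the samples $i$ of cluster $a$. These are independent $N(0,m)$ variables.

Let $Q$ agree with $P$ on group I. For $j$ in group II, let column $j$ put mass $2/g$ on the member of each pair with the larger $\zeta_{aj}$.

The maximum of two independent $N(0,m)$ variables has mean $\sqrt{m/\pi}$. By the law of large numbers, the two off-diagonal blocks contribute

$$(1+o_P(1))\,4n_2\sqrt{m/\pi}=\big((2\pi)^{-1/2}+o_P(1)\big)n^{4/3}$$

to $2\langle Z,\Delta\rangle$. They contribute $4n_2m/g\sim n^{4/3}/16$ to $\|\Delta\|_F^2$.

The group II block of $\Delta$ is a difference of nonnegative matrices. Its squared norm is therefore at most

$$\frac{4n_2^2}{g^2}+n_2\Big(\frac{n_2}{k-g}+1\Big)\le\Big(\frac1{16}+\frac14+o(1)\Big)n^{4/3}.$$

This block is independent of the corresponding block of $Z$, so their inner product is $O_P(n^{2/3})$. Since $(2\pi)^{-1/2}-3/8>1/50$, we have $\Phi(Q)>n^{4/3}/50$ with probability tending to one.

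*Nearly pure factors gain less.* We have $K\in\mathcal K_\theta$ for every $\theta$. By Lemma 2, for $r\ge1$ the entropy integral of $\mathcal K_\theta$ is at most $C(n\sqrt{\theta'r}+r\sqrt{n\log n})$. Lemma 3 applies with

$$r_0^2=(\theta')^{2/3}n^{4/3}+n\log n.$$

It shows that, with probability at least $1-e^{-n}$, every $Q'\in\mathcal S$ with $\|Q'\|_F^2\ge(1-\theta)n$ has $\Phi(Q')\le Cr_0^2$. Fix a universal $\theta$ so small that $Cr_0^2<n^{4/3}/50$ for large $n$.

With probability tending to one, every LSD minimizer then has $\|\hat P\|_F^2<(1-\theta)n$. Hence $d(P,\hat P)\ge\|P\|_F-\|\hat P\|_F\ge\theta\sqrt n/2$. $\square$

### E. Proof of Theorem 3

Let $\delta=\|Q-RP\|_F$, where $R$ attains $d$ in part (a) and $d_u$ in part (b). Let $\mathcal A$ be the set of clusters assumed to have $\alpha$ pure samples. For $a\in\mathcal A$, let $q_a$ be the average of the corresponding columns of $Q$, and put $\delta_a=\|Re_a-q_a\|$. By convexity, $\alpha\sum_a\delta_a^2\le\delta^2$.

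The largest entry of $q_a$, at index $\pi(a)$, is at least $\|q_a\|^2\ge1-2\delta_a$. Hence

$$\|Re_a-e_{\pi(a)}\|\le(1+2\sqrt2)\delta_a\le4\delta_a.$$

The columns of $R$ are orthonormal, so $\pi$ is injective on $\{a:\delta_a<1/8\}$. Extend this restriction to a permutation, with matrix $\Pi$. Then $\|(R-\Pi)e_a\|\le16\delta_a$ for all $a\in\mathcal A$, and

$$\eta^2:=\sum_{a\in\mathcal A}\|(R-\Pi)e_a\|^2\le256\,\delta^2/\alpha.$$

We also have $\|K\|\ge\alpha$. For every permutation matrix $\Pi'$,

$$d_\pi(P,Q)\le\delta+\|K\|^{1/2}\|R-\Pi'\|_F.\tag{11}$$

*Part (a).* Here $\|R-\Pi\|_F=\eta$, so (11) gives the claim.

*Part (b).* Relabel so that $\mathcal A=\{1,\dots,k-2\}$ and $\Pi=I$. Partition $R$ into blocks of sizes $k-2$ and $2$. Orthogonality gives

$$\|R_{12}\|_F^2=\|R_{21}\|_F^2=2-\|R_{22}\|_F^2\le\eta^2.$$

The singular values of $R_{22}$ lie in $[0,1]$, so $\|R_{22}-O\|_F\le\eta$ for some orthogonal $2\times2$ matrix $O$. From $R1_k=1_k$ we get $\|O1_2-1_2\|\le(\sqrt k+\sqrt2)\eta$.

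If $O$ is a rotation, then $\|O-I\|_F=\|O1_2-1_2\|$. If it is a reflection, the same identity holds with the swap matrix in place of $I$. Thus $\|R-\Pi'\|_F\le C\sqrt k\,\eta$ for some permutation matrix $\Pi'$, and (11) gives the bound. Uniqueness follows because, by (6), equal Gram matrices imply $d_u=0$.

For the last assertion, take $P=\operatorname{diag}(I_{k-3},B)$ with $B=\frac12I_3+\frac161_31_3^T$. Small rotations of $B$ about $1_3$ remain left-stochastic and preserve $B^TB$. They give infinitely many factors of the same $K$.

*Part (c).* A balanced $P$ has $\lambda_k(K)\ge n/(4k)$, and $\|K\|/\alpha\le36$ for $\alpha=\lceil n/(4k)\rceil$. The upper bound follows from part (a) and Theorem 1(a).

For the lower bound we may assume $\rho>0$. Apply Lemma 1 with $\Lambda=n/k$ and $t=\rho/4$. Its hypothesis holds because

$$nt\Lambda=n\rho\lambda\le\epsilon^2+\sigma^2nH(\rho)\le\epsilon^2+\sigma^2nH(t).\qquad\square$$
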